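\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Am}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Phat}{\widehat{P}_L}
\newcommand{\data}{\widehat{\xi}^{\,\ell}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
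\newcommand{\thmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\remend}{\unskip\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\title{Which ambiguity sets can be optimized over a network?\\
A converse to Wasserstein duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that hold separate parts of a data set can solve a Wasserstein distributionally robust optimization problem by agreeing on one scalar in addition to their decision. We ask which other ambiguity sets allow coordination through a fixed number of variables. Our main result is a converse to Wasserstein duality. If worst-case expectations over the balls of an integral probability metric can be established with $k$ real messages, then the metric is equivalent to a weighted $1$-Wasserstein distance plus finitely many moments. The number of moments and the distortion are polynomial in $k$, and every metric of this form needs only finitely many messages. Consequently, no such metric improves on the Wasserstein rate $L^{-1/m}$ for $L$ samples in dimension $m$. We then allow arbitrary ambiguity sets that contain the true distribution with high probability. For $m\ge5$ we find, up to constants, the least conservatism on smooth losses attainable with $k$ messages. With one shared scalar it is $L^{-2/m}$, and an explicit semi-infinite program attains it.
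\end{abstract}

\section{Introduction}

In data-driven distributionally robust optimization (DRO), a decision is judged by its worst expected loss over an ambiguity set built from samples. When the samples belong to different agents, this set couples all of their data. For Wasserstein balls the coupling is mild. Cherukuri, Zolanvari, Banjac, and Hota~\cite{CZBH} solve the problem for general losses with an algorithm in which neighbors exchange only the decision and one multiplier, however many samples there are. Wasserstein balls are statistically expensive, though. To contain the true distribution from $L$ samples in dimension $m\ge3$, they need a radius of order $L^{-1/m}$~\cite{FG}, whereas many other metrics need only $L^{-1/2}$. One would like an ambiguity set with both short messages and a small radius. We show that no integral probability metric provides both, and we find the best compromise among all ambiguity sets.

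\subsubsection{Literature review}

The dual of the Wasserstein DRO problem is developed in~\cite{EK,BM,GK}. Its semi-infinite form~\cite{LM} underlies~\cite{CZBH}, and an earlier distributed method appears in~\cite{CC}. Similar duals are known for moment and divergence constraints, see the survey~\cite{KSW}, and~\cite{BKLT} places several of them within optimal transport. Further ambiguity sets and their duals are given in the recent works~\cite{PB,FCHW}. Kernel, sliced, and smoothed distances avoid the slow rate~\cite{Gretton,Nadjahi,GG}, but the dual for a general integral probability metric has a whole function as its variable~\cite{ZJDS}. All these works construct a reformulation for a given ambiguity set. We are not aware of a result that goes the other way and derives the form of the set from the existence of a small reformulation.

We measure communication by the dimension of a message space, an idea from mechanism design~\cite{MR} with a counterpart in distributed computation~\cite{Abelson}. A related notion in statistics is elicitation complexity~\cite{FK}. A link between communication and Helly-type parameters appears, for classification problems, in~\cite{KLMY}.

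\subsubsection{Setup and contributions}

We define the \emph{message dimension} of an ambiguity model as the number of real variables through which two agents can establish a worst-case expectation. Every reformulation with the global and local structure used in~\cite{CZBH} makes it finite. Our first contribution, Theorem~\ref{th:main}, classifies the integral probability metrics of finite message dimension up to a constant factor in the radius. They are built from the two classical ingredients of DRO, transport and moments, and no smoothness or symmetry is assumed. Second, Corollary~\ref{co:curse} shows that all of them suffer from the curse of dimensionality. Third, Theorem~\ref{th:tradeoff} drops the requirement that the sets be metric balls, or even convex. It gives matching upper and lower bounds on conservatism in terms of the message dimension and the sample size.

\noindent\textbf{Notation:} We write $[n]:=\{1,\dots,n\}$ and use $\norm{\cdot}$ for the Euclidean norm. For a signed measure $\mu$ we set $\mu(u):=\int u\,d\mu$, so that $\mu(1)$ is its total mass. For a finite set $T$, both functions and measures on $T$ are viewed as vectors in $\real^T$, and $\Delta(T)$ is the set of distributions on $T$. The uniform distribution on a nonempty finite set $A$ is $P_A$.

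\section{Problem statement}\label{sec:problem}

Let $\Xi\subset\real^m$ be compact and let $\MM$ be the set of distributions on it. An \emph{ambiguity model} $\Am$ assigns a nonempty set $\Am(P)\subset\MM$ to each finitely supported $P\in\MM$. Given samples $\data$, $\ell\in[L]$, with empirical distribution $\Phat$, the DRO problem is
\begin{align}\label{eq:dro}
\inf_{x\in\XX}\ \sup_{Q\in\Am(\Phat)} Q(f(x,\cdot)).
\end{align}
As in~\cite{CZBH}, the samples are divided among agents and everything else is common knowledge. A general method for~\eqref{eq:dro} must handle the case where $\XX$ is a single point and two agents, or the two sides of a cut in the network, hold half of the data each. For a Lipschitz loss $f:\Xi\to\real$, put
\begin{align*}
V_f(P):=\sup\{Q(f)\mid Q\in\Am(P)\}.
\end{align*}
Agent $i$ holds a weighted data set $P_i$, and the quantity sought is $V_f((P_1+P_2)/2)$.

\begin{definition}\thmtitle{Message dimension}\label{de:dim}
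Let $T$ be finite and $V:\Delta(T)\to\real$. A \emph{message system} of dimension $k$ and accuracy $\eps$ consists of sets $Y_i(P)\subset\real^k$ of messages that agent $i\in\{1,2\}$ accepts when holding $P\in\Delta(T)$, and a map $\omega:\real^k\to\real$, such that
\begin{enumerate}
\item $|\omega(y)-V(\frac{P_1+P_2}{2})|\le\eps$ for all $y\in Y_1(P_1)\cap Y_2(P_2)$;
\item some continuous map $\sigma:\Delta(T)^2\to\real^k$ satisfies $\sigma(P_1,P_2)\in Y_1(P_1)\cap Y_2(P_2)$ for all $P_1,P_2$.
\end{enumerate}
The function $V$ has \emph{message dimension at most $k$} if such a system exists for every $\eps>0$. A model has message dimension at most $k$ if $V_f$ does on $\Delta(T)$, for every Lipschitz $f$ and every finite $T\subset\Xi$.
\end{definition}

The vector $y$ may be the transcript of a protocol in which each message depends continuously on the sender's data and on earlier messages. It may also list the quantities exchanged at the rest point of an iterative method, provided that point varies continuously with the data. Continuity prevents the packing of many numbers into the digits of one. The system may depend on $f$, $T$, and $\eps$ in any way, and local computation is free.

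We call $D$ an \emph{admissible metric} if it metrizes weak convergence on $\MM$ and has the form
\begin{align}\label{eq:ipm}
D(P,Q)=\sup_{u\in\FF}|P(u)-Q(u)|
\end{align}
for a class $\FF$ of continuous functions. It has message dimension at most $k$ if the model $\Am(P)=\{Q\mid D(P,Q)\le\theta\}$ does for every $\theta>0$. Our goal is to find all admissible metrics of finite message dimension.

\subsubsection{Motivating example}

Let $\FF$ be a convex class of continuous functions that contains $0$, and let $\Am(P)$ consist of the $Q$ with $Q(u)-P(u)\le\theta$ for all $u\in\FF$. Since $\MM$ is weakly compact, Sion's minimax theorem applies to $Q(f)-Q(u)+P(u)+\theta s$ and gives, as in~\cite{ZJDS},
\begin{multline}\label{eq:dual}
V_f(P)=\inf\{\theta s+t+P(u)\mid s\ge0,\ t\in\real,\\ u\in s\FF,\ f\le t+u\}.
\end{multline}
The agents apparently have to agree on the entire function $u$. If $\FF$ is the class of $1$-Lipschitz functions, however, then for each $s$ there is a least majorant of $f$, which suits all agents at once:
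\begin{align*}
V_f(P)=\inf_{s\ge0}\ \theta s+\int\max_{\xi\in\Xi}\big(f(\xi)-s\norm{\xi-a}\big)P(da).
\end{align*}
It exists because the class is closed under minima. We will show that every admissible metric of finite message dimension has this closure property, up to a constant factor and finitely many exceptional directions.

\subsubsection{Separable reformulations and message dimension}

A model has a \emph{separable reformulation with $p$ shared variables} if, for each Lipschitz $f$, there are a convex set $\WW\subset\real^p$ and a function $\psi:\WW\times\Xi\to\real$, convex in its first argument, such that for all finitely supported $P$
\begin{align}\label{eq:separable}
V_f(P)=\inf_{w\in\WW}P(\psi(w,\cdot)).
\end{align}
Evaluating $\psi(w,a)$ may involve any number of variables local to the sample $a$. The semi-infinite program of~\cite{CZBH} is of this kind with $p=1$. In general, \eqref{eq:separable} turns~\eqref{eq:dro} into the minimization of a sum of private costs over $(x,w)$.

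\begin{lemma}\thmtitle{Reformulations give short messages}\label{le:reform}
A model with a separable reformulation with $p$ shared variables has message dimension at most $2p+2$.
\end{lemma}
\begin{proof}
Fix $f$, $T$, and $\eps$. On $\Delta(T)$, the function $V_f$ is upper semicontinuous by~\eqref{eq:separable}. It is also lower semicontinuous, as is every bounded concave function on a simplex. Passing to the affine hull, assume that $\WW$ has interior points; by convexity these suffice in~\eqref{eq:separable}. Compactness of $\Delta(T)$ then gives a polytope $\WW_0$ in the interior of $\WW$ on which the infimum is attained to within $\eps/2$ for every $P$. Mollify $\psi(\cdot,a)$, $a\in T$, and add a small quadratic. This gives smooth, strongly convex functions $\tilde\psi(\cdot,a)$ within $\eps/2$ of $\psi(\cdot,a)$ on $\WW_0$.

Let $F_i(w):=P_i(\tilde\psi(w,\cdot))$. A message is a tuple $(w,z,v_1,v_2)$ with $w\in\WW_0$. Agent $1$ accepts it if $v_1=F_1(w)$ and $z=\nabla F_1(w)$. Agent $2$ accepts it if $v_2=F_2(w)$ and $w$ minimizes $w'\mapsto F_2(w')+z^\top w'$ over $\WW_0$. Exactly one message is accepted by both, the one in which $w$ minimizes $F_1+F_2$, and it depends continuously on the data. Take $\omega=(v_1+v_2)/2$.
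\end{proof}

\section{Classification of metrics with finite message dimension}\label{sec:main}

Let $\rho:\Xi\to[0,\infty)$ be continuous. Let $c:\Xi^2\to[0,2]$ be a pseudometric that is continuous on $\{\rho>0\}^2$, and let $\mathrm{BL}(c)$ be the set of functions $v:\Xi\to[-1,1]$ with $|v(a)-v(b)|\le c(a,b)$. The \emph{weighted Wasserstein distance} is
\begin{align*}
W_{\rho,c}(P,Q):=\sup_{v\in\mathrm{BL}(c)}|P(\rho v)-Q(\rho v)|.
\end{align*}
For $\rho\equiv1$ this is the $1$-Wasserstein distance with ground cost $c$.

\begin{theorem}\thmtitle{Converse to Wasserstein duality}\label{th:main}
Let $D$ be an admissible metric of message dimension at most $k$. Then there exist $\rho$ and $c$ as above and continuous functions $\phi_1,\dots,\phi_R$ such that
\begin{align}\label{eq:form}
D'(P,Q):=W_{\rho,c}(P,Q)+\sum_{i=1}^R|P(\phi_i)-Q(\phi_i)|
\end{align}
satisfies $K^{-1}D\le D'\le KD$. The numbers $R$ and $K$ are bounded by a polynomial in $k$ that does not depend on $D$, $\Xi$, or $m$.

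Conversely, the balls of every $D'$ of the form~\eqref{eq:form} have a separable reformulation with $R+2$ shared variables, and hence message dimension at most $2R+6$.
\end{theorem}

\begin{quote}
\emph{[Informal description of the proof]:} The Borsuk--Ulam theorem forces certain complementary data sets to produce the same message. This yields two Helly-type properties of worst-case expectations (Lemma~\ref{le:helly}). They imply that closure of $\FF$ under minima cannot fail badly in many independent places. We then find a small set of points such that the test functions vanishing on it are closed under minima and maxima, up to a constant (Proposition~\ref{pr:lattice}). These functions give the transport term, and the removed directions give the moments.
\end{quote}

We use the Borsuk--Ulam theorem in the following form. A continuous map into $\real^k$, defined on the relative boundary of an origin-symmetric polytope of dimension at least $k+1$, takes the same value at some pair $\pm t$. The first lemma applies to every model.

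\begin{lemma}\thmtitle{Reduction to few samples}\label{le:reduce}
Let $V:\Delta(T)\to\real$ have message dimension at most $k$. Given $P\in\Delta(T)$, $u_1,\dots,u_p\in\real^T$, and $\eps>0$, there is $P'\in\Delta(\supp P)$ with at most $k+p+1$ atoms such that $|V(P')-V(P)|\le\eps$ and $P'(u_i)=P(u_i)$ for all $i\in[p]$.
\end{lemma}
\begin{proof}
Take a message system of accuracy $\eps':=\eps/(2|T|)$ and suppose that $P$ has at least $k+p+2$ atoms. Consider the measures $t\in\real^T$ with $|t|\le P$ entrywise that annihilate the functions $1,u_1,\dots,u_p$. They form a symmetric polytope of dimension at least $k+1$. Some $t$ on its relative boundary therefore satisfies
\begin{align*}
\sigma(P+t,P-t)=\sigma(P-t,P+t).
\end{align*}
Each agent accepts this message when holding either of $P\pm t$. Hence both values $V(P\pm t)$ are within $2\eps'$ of $V(P)$. Since $t$ is a boundary point, one of $P\pm t$ has fewer atoms than $P$. Replace $P$ by it and repeat, at most $|T|$ times.
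\end{proof}

We now fix $D$ as in the theorem and set
\begin{align*}
h:=k+2,\qquad r:=h^3.
\end{align*}
Formula~\eqref{eq:ipm} defines a norm $\norm{\mu}_D$ on measures of zero mass. We enlarge $\FF$ to the class of all $u$ such that $\mu(u)\le\norm{\mu}_D$ for every finitely supported $\mu$ of zero mass. This class is closed, convex, symmetric, and invariant under adding constants. It is equicontinuous because $|u(a)-u(b)|\le D(\delta_a,\delta_b)$. It still generates $D$, because finitely supported distributions are weakly dense. For finite $T\subset\Xi$ define the compact convex set
\begin{align*}
B_T:=\{\mu\in\real^T\mid\mu(1)=0,\ \norm{\mu}_D\le1\}.
\end{align*}
By the Hahn--Banach theorem, a function $u$ on $T$ extends to a member of $\FF$ if $\mu(u)\le1$ for all $\mu\in B_T$. Given $f\in\real^T$ and $A\subset T$, let
\begin{align*}
g(A):=\max\{\mu(f)\mid\mu\in B_T,\ \mu\ge0\text{ on }T\setminus A\}.
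\end{align*}
This is the gain of an adversary who may remove mass only from $A$. It is monotone in $A$, and $g(\emptyset)=0$.

\begin{lemma}\thmtitle{Helly-type properties}\label{le:helly}
For every finite $T\subset\Xi$ and $f\in\real^T$, the following hold.
\begin{enumerate}
\item\label{it:helly} Every $A\subset T$ has a subset $A'$ with $|A'|\le h$ and $g(A')=g(A)$.
\item\label{it:color} Let $T_1,\dots,T_r\subset T$ be nonempty. If $g(\{a_1,\dots,a_r\})\le\lambda$ for all choices of $a_j\in T_j$, then $g(T_j)\le\lambda$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau:=1/(2(k+1)|T|)$. Choose $\theta>0$ so small that all entries of all vectors in $\theta B_T$ are at most $\tau$ in absolute value. For $P\in\Delta(T)$ put
\begin{align*}
V(P):=\max\{Q(f)\mid Q\in\Delta(T),\ D(P,Q)\le\theta\}.
\end{align*}
We first check that $V$ has message dimension at most $k$. The Lipschitz losses $f_n(\xi):=\max_{a\in T}(f(a)-n\norm{\xi-a})$ decrease with $n$, equal $f$ on $T$ for large $n$, and tend to $-\infty$ off $T$. Thus $V_{f_n}\ge V$, and it suffices to prove uniform convergence on $\Delta(T)$. If it fails, then along a subsequence there are $P_n\to P$ and $Q_n\to Q$ with $D(P_n,Q_n)\le\theta$ and $Q_n(f_n)\ge V(P_n)+\eps$. The bounded concave function $V$ is lower semicontinuous, so $Q(f_j)\ge V(P)+\eps$ for every $j$. Letting $j\to\infty$ gives $Q\in\Delta(T)$ and $Q(f)\ge V(P)+\eps$. This is impossible since $D(P,Q)\le\theta$.

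Write $E(P):=V(P)-P(f)$. Substituting $Q=P+\theta\mu$ gives
\begin{subequations}\label{eq:E}
\begin{align}
E(P)&\le\theta g(\supp P),\label{eq:Eup}\\
E(P)&\ge\theta g(A)\quad\text{if }P\ge\tau\text{ on }A.\label{eq:Elow}
\end{align}
\end{subequations}
For~\ref{it:helly}, apply Lemma~\ref{le:reduce} to $P_A$ with $p=1$ and $u_1=f$. By~\eqref{eq:E}, for every $\eps>0$ some $A'\subset A$ with $|A'|\le h$ has $\theta g(A')\ge\theta g(A)-\eps$. There are finitely many subsets, so~\ref{it:helly} follows.

For~\ref{it:color}, we claim that any sets $A_j^\pm\subset T$, $j\in[k+1]$, satisfy
\begin{align}\label{eq:conflict}
\min_j g(A_j^+\cup A_j^-)\le\max_{s\in\{+,-\}^{k+1}}g\Big(\bigcup_jA_j^{s_j}\Big).
\end{align}
This is clear if one of the sets is empty. Otherwise, for $t\in\real^{k+1}$ with $\norm{t}_1=1$, let
\begin{align*}
P_t:=\sum_j\big(\max\{t_j,0\}P_{A_j^+}+\max\{-t_j,0\}P_{A_j^-}\big).
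\end{align*}
In a message system of accuracy $\eps$, some $t$ has $\sigma(P_t,P_t)=\sigma(P_{-t},P_{-t})$. This message is also accepted on the input $(P_t,P_{-t})$. As $E-V$ is linear, it follows that
\begin{align*}
E\big(\tfrac12(P_t+P_{-t})\big)\le\tfrac12E(P_t)+\tfrac12E(P_{-t})+2\eps.
\end{align*}
Some $|t_j|$ is at least $1/(k+1)$, so the distribution on the left is at least $\tau$ on $A_j^+\cup A_j^-$. Apply~\eqref{eq:Elow} on the left and~\eqref{eq:Eup} on the right, and let $\eps\to0$, to obtain~\eqref{eq:conflict}.

Call $J\subset[r]$ \emph{$i$-safe} if $g(\bigcup_{j\in J}A_j)\le\lambda$ whenever $A_j\subset T_j$ and $|A_j|\le i$. By hypothesis $[r]$ is $1$-safe. Suppose that $J$ is $i$-safe. Take a maximal family of disjoint subsets of $J$ that have at most $h$ elements and are not $(i+1)$-safe. Each member supplies a set on which $g>\lambda$. Since $i+1\le2i$, that set is a union $A^+\cup A^-$ of two sets, each formed by choosing at most $i$ points from every $T_j$ indexed by the member. By~\eqref{eq:conflict} and the $i$-safety of $J$, the family has at most $k$ members. Remove them from $J$. What remains is $(i+1)$-safe: by~\ref{it:helly}, a violation would need at most $h$ indices, contradicting maximality.

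After $h-1$ such rounds we have an $h$-safe set of size at least $r-(h-1)kh>0$. For any $j$ in it, \ref{it:helly} gives $g(T_j)\le\lambda$.
\end{proof}

Fix $\xi_0\in\Xi$. For finite $S\subset\Xi$, let $\FF_S$ be the set of members of $\FF$ that vanish on $S\cup\{\xi_0\}$. It is compact in the supremum norm by the Arzel\`a--Ascoli theorem. A \emph{max-min} of a class of functions is a function $\max_i\min_ju_{ij}$ formed from finitely many of its members. Define
\begin{gather*}
M:=16h^6,\qquad R:=(2M+1)(h+1),\\ C:=4h^6(M+1)^2.
\end{gather*}

\begin{proposition}\thmtitle{Closure under minima and maxima}\label{pr:lattice}
Every finite set $\Omega\subset\Xi$ containing $\xi_0$ has a subset $S^\star$ with $|S^\star|\le R$ such that $\mu(u)\le C^2$ for every $\mu\in B_\Omega$ and every max-min $u$ of $\FF_{S^\star}$.
\end{proposition}
\begin{proof}
Assume $|\Omega|\ge2$, the other case being trivial. We use Lemma~\ref{le:helly} with $T=\Omega$. A compact convex set in finite dimension is the closed convex hull of its exposed points (Straszewicz's theorem), so it suffices to treat exposed $\mu$. Let $\mu$ be the unique maximizer of $\mu'\mapsto\mu'(f)$ on $B_\Omega$. Lemma~\ref{le:helly}\ref{it:helly} with $A=\Omega$ shows that $\mu$ has at most $h$ negative entries. By symmetry it has at most $h$ positive ones.

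Let $a$ range over the negative entries of $\mu$. A \emph{splitting} of $\mu$ is a tuple $(\nu_a)_a$ with
\begin{align*}
\nu_a=p_a-|\mu(\{a\})|\,\delta_a,\quad p_a\ge0,\quad\textstyle\sum_ap_a=\mu_+,
\end{align*}
where $\mu_+$ is the positive part of $\mu$. Thus $\sum_a\nu_a=\mu$. The splittings form a polytope of dimension at most $h(h-1)$, so their linear span has dimension at most $h^2$. For $S\subset\Omega$ and $\nu\in\real^\Omega$, put $\norm{\nu}_S:=\max_{u\in\FF_S}\nu(u)$. By duality, this is the distance from $\nu$ to $\real^S$ in the seminorm $\norm{\cdot}_\emptyset$. Call $S$ \emph{good} for $\mu$ if some splitting satisfies $\sum_a\norm{\nu_a}_S\le r$. Supersets of good sets are good.

\emph{Step 1: among any exposed points $\mu_1,\dots,\mu_r$, there is one for which $S_j:=\bigcup_{i\ne j}\supp\mu_i$ is good.} Suppose not. By the minimax theorem, there are $u_{j,a}\in\FF_{S_j}$ such that $\sum_a\nu_a(u_{j,a})>r$ for every splitting of $\mu_j$. Let $f_j:=\min_au_{j,a}$. Choose the splitting that assigns each positive atom of $\mu_j$ to an index $a$ attaining this minimum there. Since $u_{j,a}(a)\ge f_j(a)$, we get $\mu_j(f_j)>r$.

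Set $f:=\sum_jf_j$ and $T_j:=\supp\mu_j$. All $u_{i,a}$ with $i\ne j$ vanish on $T_j$. Hence $f=f_j$ on $T_j$, and $g(T_j)\ge\mu_j(f)>r$ for every $j$. On the other hand, given points $a_j\in T_j$, pick $u_j$ among the $u_{j,a}$ with $u_j(a_j)=f_j(a_j)$. Then $u:=\sum_ju_j\in r\FF$ satisfies $u\ge f$, with equality at every $a_j$. Any $\mu\in B_\Omega$ that is nonnegative off these points therefore has $\mu(f)\le\mu(u)\le r$. So $g(\{a_1,\dots,a_r\})\le r$, which contradicts Lemma~\ref{le:helly}\ref{it:color}.

\emph{Step 2: there is a random set $S$ with $|S|\le4rh$ that is good for each exposed point with probability at least $1/2$.} Take any finitely supported distribution on exposed points and draw $2r$ of them independently. By Step 1, more than half of them have the union of the other supports as a good set. By symmetry and averaging, some fixed set of size at most $4rh$ is good for a random exposed point with probability at least $1/2$. Exposed points fall into finitely many classes according to which subsets of $\Omega$ are good for them. The claim now follows from the minimax theorem for finite games.

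\emph{Step 3: the splitting can be fixed in advance.} Let $S_0,\dots,S_n$ be independent copies of $S$ with $n=4h^2$. Put $U:=S_1\cup\dots\cup S_n$, so that $|U|\le M$. Fix an exposed $\mu$, and for each good set $S'$ select a splitting $x(S')$ that witnesses its goodness. Call an index $i$ \emph{exceptional} if $S_i$ is good but $x(S_i)$ is not a combination, with coefficients in $[-1,1]$, of at most $h^2$ splittings $x(S_j)$ with $j\ne i$ and $S_j$ good.

By Lemma~\ref{le:volume}\ref{it:basis}, at most $h^2$ indices are exceptional. Hence $0$ is exceptional with probability less than $1/4$, and with probability less than $1/2$ given that $S_0$ is good. Fix a good value of $S_0$ for which the conditional probability is less than $1/2$, and assign the splitting $(\nu_a):=x(S_0)$ to $\mu$. The triangle inequality gives, for each $a$,
\begin{align}\label{eq:cheap}
\operatorname{Prob}\big(\norm{\nu_a}_U\le h^2r\big)\ge1/2.
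\end{align}

\emph{Step 4: the random set can be replaced by a fixed one.} Let $\CC$ be the bounded set of all pieces $\nu_a$ of all assigned splittings. The law of $U$ does not depend on $\mu$. By~\eqref{eq:cheap}, Lemma~\ref{le:volume}\ref{it:width} applies with the subspace $\real^U$ and $\alpha=h^2r=h^5$. It gives at most $2M+1$ pieces whose span is within $C/h$ of every piece. Let $S^\star$ be the union of their supports. Then $|S^\star|\le R$, and $\norm{\nu}_{S^\star}\le C/h$ for all $\nu\in\CC$.

Let $u=\min_iu_i$ with finitely many $u_i\in\FF_{S^\star}$. The piece $\nu_a$ is negative only at $a$. If $u_i(a)=u(a)$, then $\nu_a(u)\le\nu_a(u_i)\le C/h$. Summing over $a$ gives $\mu(u)\le C$ for exposed $\mu$, and hence for all $\mu\in B_\Omega$. By the extension property, $u$ agrees on $\Omega$ with a member of $C\FF_{S^\star}$. Finally, a maximum is the negative of a minimum of negatives, so a second application proves the statement.
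\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take increasing finite sets $\Omega_n\ni\xi_0$ with dense union. Let $S_n^\star$ be given by Proposition~\ref{pr:lattice} and put $\GG_n:=\FF_{S_n^\star}$. Apply Lemma~\ref{le:volume}\ref{it:basis} to the restrictions of $\FF_\emptyset$ to $S_n^\star$. This gives $\phi_{n,1},\dots,\phi_{n,R}\in\FF_\emptyset$, some possibly zero, such that each $u\in\FF_\emptyset$ agrees on $S^\star_n$ with some $\sum_iw_i\phi_{n,i}$, $|w_i|\le1$. The difference lies in $(R+1)\GG_n$. As $\FF_\emptyset$ is compact, along a subsequence $\phi_{n,i}\to\phi_i$ uniformly and $\GG_n\to\GG$ in the Hausdorff distance. The set $\GG$ is compact, convex, and symmetric, and
\begin{align}\label{eq:decomp}
\FF_\emptyset\subset(R+1)\GG+\textstyle\sum_{i=1}^R[-1,1]\phi_i.
\end{align}

Let $\Lambda$ be the uniform closure of the max-mins of $\GG$. Each such max-min $u$ is a uniform limit of max-mins of $\GG_n$. Hence $\mu(u)\le C^2\norm{\mu}_D$ for all $\mu$ of zero mass supported on some $\Omega_n$, and by continuity for all finitely supported $\mu$ of zero mass. Thus $\Lambda\subset C^2\FF_\emptyset$, and $\Lambda$ is compact. By distributivity, $\Lambda$ is symmetric and closed under maxima and minima. It is convex, since a convex combination of max-mins is a max-min of convex combinations.

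Let $\rho$ be the pointwise supremum of $\Lambda$. It is the limit of the running maxima of a dense sequence, so $\rho\in\Lambda$. For $u\in\Lambda$, let $\bar u$ equal $u/\rho$ where $\rho>0$ and $0$ elsewhere. Then $u=\rho\bar u$ and $|\bar u|\le1$. Define
\begin{align*}
c(a,b):=\max_{u\in\Lambda}|\bar u(a)-\bar u(b)|.
\end{align*}
This is a pseudometric bounded by $2$. It is continuous on $\{\rho>0\}^2$ because $\Lambda$ is equicontinuous. Every $\bar u$ lies in $\mathrm{BL}(c)$, so~\eqref{eq:decomp} gives $D\le(R+1)D'$.

Now let $v\in\mathrm{BL}(c)$ and $a,b\in\Xi$. By convexity and symmetry, some $u\in\Lambda$ has $\bar u(a)-\bar u(b)=v(a)-v(b)$. The function
\begin{align*}
u_{ab}:=u+(v(a)-\bar u(a))\rho\in3\Lambda
\end{align*}
agrees with $\rho v$ at $a$ and at $b$. On any finite set $T$ we therefore have $\rho v=\max_{a\in T}\min_{b\in T}u_{ab}$, and the right-hand side belongs to $3\Lambda$. It follows that $\rho v\in3C^2\FF$. Thus $D'\le(3C^2+R)D$, and we may take $K=3C^2+R$.

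For the converse, write $\phi=(\phi_1,\dots,\phi_R)$ and apply~\eqref{eq:dual} to the class of functions $\rho v+w^\top\phi$ with $v\in\mathrm{BL}(c)$ and $\norm{w}_\infty\le1$. We claim that for $P=\sum_\ell q_\ell\delta_{\data}$, the value $V_f(P)$ equals that of
\begin{equation}\label{eq:sip}
\begin{array}{cl}
\inf&\theta s+t+\sum_\ell q_\ell\big(w^\top\phi(\data)+\rho(\data)v_\ell\big)\\[2pt]
\text{s.t.}&\norm{w}_\infty\le s,\quad|v_\ell|\le s,\\[2pt]
&f(\xi)-t-w^\top\phi(\xi)\\
&\quad\le\rho(\xi)\min\{s,\,v_\ell+s\,c(\xi,\data)\},\quad\forall\xi,\ell.
\end{array}
\end{equation}
Indeed, a feasible $v\in s\,\mathrm{BL}(c)$ in~\eqref{eq:dual} gives feasible numbers $v_\ell=v(\data)$ with the same cost. Feasible numbers $v_\ell$ give the function $v(\xi)=\min_\ell\min\{s,v_\ell+s\,c(\xi,\data)\}$ in $s\,\mathrm{BL}(c)$, whose cost is no larger. The constraints of~\eqref{eq:sip} are convex. On the convex set of $(s,t,w)$ with $\norm{w}_\infty\le s$ and $f\le t+w^\top\phi+s\rho$, each $v_\ell$ can be minimized separately, and outside it no $v_\ell$ is feasible. This yields~\eqref{eq:separable} with $p=R+2$, and Lemma~\ref{le:reform} completes the proof.
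\end{proof}

With a loss $f(x,\xi)$ that is convex in $x$, problem~\eqref{eq:sip} is a convex semi-infinite program with global variables $(x,s,t,w)$ and one local variable per sample. This is the information structure of~\cite{CZBH}. So whenever a metric admits short messages of any kind, an equivalent metric admits a reformulation with that structure. The theorem also has the following statistical consequence.

\begin{corollary}\thmtitle{The curse of dimensionality is unavoidable}\label{co:curse}
Let $\Xi\subset\real^m$ have nonempty interior and let $D$ be an admissible metric of finite message dimension. There is $\kappa>0$ such that, for every $L$, some $P^\circ\in\MM$ satisfies $D(P^\circ,P)\ge\kappa L^{-1/m}$ for all $P$ with at most $L$ atoms.
\end{corollary}
\begin{proof}
Take $D'$ from Theorem~\ref{th:main}. Consider the space of finitely supported measures $\nu$ with $\nu(\rho v)=0$ for all $v\in\mathrm{BL}(c)$. Since $D'$ is a metric, the map $\nu\mapsto(\nu(1),\nu(\phi_1),\dots,\nu(\phi_R))$ is injective on this space. The space is therefore finite dimensional, and its members are supported on a common finite set. It contains $\delta_a$ if $\rho(a)=0$. It contains $\delta_a/\rho(a)-\delta_b/\rho(b)$ if $\rho(a)\rho(b)>0$ and $c(a,b)=0$. Hence there is a closed cube $I\subset\Xi$ on which $\rho\ge\rho_0>0$ and $c$ is a continuous metric.

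Let $\gamma\in(0,2]$ be the least $c$-distance between opposite faces of $I$. Let $\Phi_i(\xi)$ be the $c$-distance from $\xi$ to the $i$-th lower face. Then $\Phi_i$ vanishes on that face and is at least $\gamma$ on the opposite one. By the Poincar\'e--Miranda theorem, the image of $(\Phi_1,\dots,\Phi_m)$ contains $[0,\gamma]^m$. Put $N:=\lceil(2L)^{1/m}\rceil$. Preimages of a grid give $N^m$ points of $I$ at mutual $c$-distance at least $\gamma/N$; let $P^\circ$ be uniform on them. If $P$ has at most $L$ atoms, then at least half of these points are at distance at least $\gamma/(2N)$ from $\supp P$. The function $v=\min\{1,c(\cdot,\supp P)\}$ gives $W_{\rho,c}(P^\circ,P)\ge\rho_0\gamma/(4N)$.
\end{proof}

In particular, for $m\ge3$, the kernel, sliced, and Gaussian-smoothed metrics with rate $L^{-1/2}$~\cite{Gretton,Nadjahi,GG} have no separable reformulation with a fixed number of shared variables. The same holds for every admissible metric equivalent to one of them.

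\begin{remark}\thmtitle{Comparison with literature}
The lower bounds of~\cite{MR,Abelson,FK} concern the dimension needed for a given functional. Theorem~\ref{th:main} instead describes all metrics for which the dimension is finite. Several devices in its proof are borrowed. Lemma~\ref{le:helly}\ref{it:color} is modeled on the colorful Helly theorem~\cite{KM}. The passage from a random to a fixed transversal follows the outline of~\cite{AK}. The two-point representation of $\rho v$ is the argument behind the lattice form of the Stone--Weierstrass theorem. The converse half of Theorem~\ref{th:main} is a routine variant of known duality results. \remend
\end{remark}

\section{Optimal ambiguity sets for a given message dimension}\label{sec:tradeoff}

We now consider all ambiguity models, including those based on divergences or on higher-order Wasserstein distances. Let $\Xi=[0,1]^m$ with $m\ge5$, and fix an integer $\beta>m/2$. Write $\norm{u}_{C^\beta}$ for the largest supremum norm of a partial derivative of $u$ of order at most $\beta$, and let $\HH$ be the unit ball of this norm. In this section, $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $m$ and $\beta$.

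A model is \emph{valid for $L$ samples} if, for every $P^\circ\in\MM$, we have $P^\circ\in\Am(\Phat)$ with probability at least $0.9$ under independent sampling from $P^\circ$. This property makes the value of~\eqref{eq:dro} an upper confidence bound for all losses at once~\cite{EK}. The \emph{conservatism} of a model is
\begin{align*}
\sup\{Q(u)-P(u)\mid u\in\HH,\ P\text{ finitely supported},\ Q\in\Am(P)\},
\end{align*}
the largest margin it adds to the sample average of a smooth loss. Let $\Gamma(k,L)$ be the infimum of the conservatism over all models that are valid for $L$ samples and have message dimension at most $k$.

\begin{theorem}\thmtitle{Communication versus conservatism}\label{th:tradeoff}
For all $k\ge4$ and $L\ge1$,
\begin{align}\label{eq:tradeoff}
\Gamma(k,L)\asymp L^{-2/m}\,k^{-(\beta-2)/m}+L^{-1/2}.
\end{align}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix a valid model of message dimension at most $k$. First let $P^\circ$ be uniform on two opposite vertices of $\Xi$, and let $u(\xi)=\xi_1$. By the Paley--Zygmund inequality, $|\Phat(u)-P^\circ(u)|\ge1/(4\sqrt L)$ with probability at least $3/16>0.1$. Since $\pm u\in\HH$, the conservatism is at least $1/(4\sqrt L)$.

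Let $N$ be the least positive integer with $n:=N^m\ge8k$. If $n>L/400$, the first term of~\eqref{eq:tradeoff} is $\lesssim L^{-\beta/m}\le L^{-1/2}$ and we are done. So assume $n\le L/400$. Divide $\Xi$ into $n$ cubic cells of side $1/N$. Let $I_j$ be the cube of side $1/(2N)$ concentric with cell $j$. Let $\chi_j:\Xi\to[0,1]$ be rescaled copies of one smooth bump, equal to $1$ on $I_j$ and supported inside cell $j$. Now take $P^\circ$ uniform on $\bigcup_jI_j$, where its density is $2^m$.

The sum $\sum_j|\Phat(I_j)-1/n|$ has expectation at most $\sqrt{n/L}\le1/20$. By Markov's inequality and validity, there is a sample for which it is at most $1/8$ and $P^\circ\in\Am(\Phat)$. Any $k$ cells then have total empirical mass at most $1/4$. Let $T$ be the set of sample points, let $\eta:=(4L)^{-1/m}/4$, and define the Lipschitz loss
\begin{align*}
f(\xi):=\textstyle\sum_j\chi_j(\xi)\min\{\dist(\xi,T),\eta\}^2.
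\end{align*}
The $\eta$-neighborhood of $T$ has $P^\circ$-mass at most $L2^m(2\eta)^m=1/4$. Hence $V_f(\Phat)\ge P^\circ(f)\ge3\eta^2/4$.

Suppose that $n'$ cells contain samples. Apply Lemma~\ref{le:reduce} to $V_f$ and $\Phat$, with $\eps=\eta^2/8$ and the indicators of $n'-1$ of these cells. We obtain $P'\in\Delta(T)$ with the same cell masses, at most $k+n'$ atoms, and $V_f(P')\ge5\eta^2/8$. At most $k$ cells contain more than one atom of $P'$. Let $J$ index the cells that contain exactly one atom, called $a_j$, and put
\begin{align*}
u(\xi):=\sum_{j\in J}\chi_j(\xi)\norm{\xi-a_j}^2+\eta^2\sum_{j\notin J}\chi_j(\xi).
\end{align*}
Then $u\ge f$ and $P'(u)\le\eta^2/4$. So some $Q\in\Am(P')$ satisfies $Q(u)-P'(u)\ge\eta^2/4$. Since $\eta\le1/N$, we have $\norm{u}_{C^\beta}\lesssim N^{\beta-2}$. The conservatism is thus $\gtrsim\eta^2N^{2-\beta}$, which is of the order of the first term in~\eqref{eq:tradeoff}.

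\emph{Upper bound.} Let $\Sc$ be the convex class of functions $\norm{\xi}^2+q(\xi)$ on $\Xi$, where $q$ is concave and $3\sqrt m$-Lipschitz on $\real^m$. It contains every $u$ with $\norm{u}_{C^2}\le1/m$: the function $u-\norm{\cdot}^2$ is concave on $\Xi$ and extends by the infimum of its tangent planes.

We also use simultaneous approximation. There is a space $\Pi$ of smooth functions, of dimension at most $(k-4)/2$, such that every $u\in\HH$ has a $\pi\in\Pi$ with
\begin{align}\label{eq:jackson}
\norm{\pi}_{C^\beta}\lesssim1,\qquad\norm{u-\pi}_{C^2}\lesssim k^{-(\beta-2)/m}.
\end{align}
For bounded $k$, take $\Pi=\{0\}$. Otherwise extend $u$ to a periodic function and take a de la Vall\'ee Poussin mean of degree $\asymp k^{1/m}$. These means are uniformly bounded and commute with derivatives, so~\eqref{eq:jackson} follows from Jackson's theorem~\cite{Timan}.

Let $\Am(P)$ consist of the distributions $Q$ with
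\begin{subequations}\label{eq:model}
\begin{align}
Q(u)-P(u)&\le\theta_1,\quad\forall u\in\Sc,\\
Q(\pi)-P(\pi)&\le\theta_2,\quad\forall\pi\in\Pi\cap\HH.
\end{align}
\end{subequations}
To choose the radii we use Dudley's bound~\cite{Wainwright}. If a bounded class containing $0$ has log covering number $H(\delta)$ in the supremum norm, then the expected supremum of $|\Phat(u)-P^\circ(u)|$ over the class is at most an absolute constant times
\begin{align*}
\inf_{\delta>0}\Big(\delta+L^{-1/2}\int_\delta^\infty\sqrt{H(\delta')}\,d\delta'\Big).
\end{align*}
For the members of $\Sc$ that vanish at the origin, $H(\delta)\lesssim\delta^{-m/2}$~\cite{Bronshtein}. For $\HH$, we have $H(\delta)\lesssim\delta^{-m/\beta}$~\cite{KT}. Since $m\ge5$ and $\beta>m/2$, the two expectations are $\lesssim L^{-2/m}$ and $\lesssim L^{-1/2}$. By Markov's inequality, the model is valid for suitable $\theta_1\asymp L^{-2/m}$ and $\theta_2\asymp L^{-1/2}$. Writing $u=(u-\pi)+\pi$ and using~\eqref{eq:jackson}, its conservatism is $\lesssim\theta_1k^{-(\beta-2)/m}+\theta_2$.

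It remains to bound the message dimension. Apply~\eqref{eq:dual} with $\theta=1$ to the convex hull of $\theta_1^{-1}\Sc$ and $\theta_2^{-1}(\Pi\cap\HH)$. For $P=\sum_\ell q_\ell\delta_{\data}$, the value $V_f(P)$ equals that of
\begin{equation}\label{eq:sip2}
\begin{array}{cl}
\inf&\theta_1s+\theta_2\norm{\pi}_{C^\beta}\\
&\quad+\sum_\ell q_\ell\big(\pi(\data)+s\norm{\data}^2+z_\ell^\top\data+v_\ell\big)\\[2pt]
\text{s.t.}&\pi\in\Pi,\quad\norm{z_\ell}\le3\sqrt m\,s,\\[2pt]
&f(\xi)\le\pi(\xi)+s\norm{\xi}^2+z_\ell^\top\xi+v_\ell,\quad\forall\xi,\ell.
\end{array}
\end{equation}
To pass from~\eqref{eq:dual} to~\eqref{eq:sip2}, absorb $t$ into the concave part and take its supporting planes at the samples. To pass back, use the concave function $\min_\ell(z_\ell^\top\xi+v_\ell)$. The variables $(z_\ell,v_\ell)$ are local, and only $(s,\pi)$ is shared. By Lemma~\ref{le:reform}, the message dimension is at most $2(1+\dim\Pi)+2\le k$.
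\end{proof}

A valid Wasserstein ball has conservatism $\gtrsim L^{-1/m}$, because the ball around a point mass contains its nearby translates. With $\Pi=\{0\}$, problem~\eqref{eq:sip2} squares this rate while sharing only the scalar $s$, as in~\cite{CZBH}. No model of bounded message dimension has a better rate. Reaching $L^{-1/2}$ requires a message dimension of order $L^{(m-4)/(2\beta-4)}$, and this order suffices.

\begin{remark}\thmtitle{Messages made of bits}
The lower bound in~\eqref{eq:tradeoff} also holds if each $V_f$ can be computed to accuracy $\eps=\eta^2/(16L)$ by a deterministic two-agent protocol with at most $2^k$ transcripts, the output being a function of the transcript. No continuity is needed, and only the use of Lemma~\ref{le:reduce} changes. Suppose that $k+1$ cells each contain two atoms $a_j,b_j$ of the current distribution $P$. For $s\in\{\pm1\}^{k+1}$ put
\begin{align*}
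t_s:=\textstyle\sum_js_j\min\{P(\{a_j\}),P(\{b_j\})\}(\delta_{a_j}-\delta_{b_j}).
\end{align*}
Two of the inputs $(P+t_s,P-t_s)$ share a transcript, say those of $s\ne s'$. The inputs with a given transcript form a product set, so both values $V_f(P\pm(t_s-t_{s'})/2)$ are within $2\eps$ of $V_f(P)$. Both distributions have the cell masses of $P$, and one has fewer atoms. At most $L$ repetitions produce the required $P'$. \remend
\end{remark}

\section{Conclusions}

We have shown that weighted transport and finitely many moments account, up to equivalence, for all admissible metrics whose DRO problem can be coordinated through a fixed number of variables. We have also determined how much conservatism each additional variable can remove. The results concern deterministic messages, general losses, and worst-case data. They do not restrict ambiguity sets tailored to one loss class, or guarantees that do not require covering the true distribution~\cite{Gao}. Three questions remain open. First, the proof gives $R=O(k^7)$ and $K=O(k^{36})$, and we do not know the optimal exponents. Second, the classification is not proved for quantized or randomized messages. Third, one would like a classification of convex models that are not metric balls.

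\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The following lemma was used in Proposition~\ref{pr:lattice} and Theorem~\ref{th:main}. Its first part is Auerbach's classical argument.

\begin{lemma}\thmtitle{Selection by maximal volume}\label{le:volume}
\begin{enumerate}
\item\label{it:basis} A compact set whose span has dimension at most $p$ contains at most $p$ vectors of which every element is a linear combination with coefficients in $[-1,1]$.
\item\label{it:width} Let $\CC$ be a bounded subset of a finite-dimensional seminormed space. Let $Z$ be a random subspace of dimension at most $M$ that takes finitely many values. Suppose that each $\nu\in\CC$ has $\dist(\nu,Z)\le\alpha$ with probability at least $1/2$. Then there are at most $2M+1$ elements of $\CC$ whose span is within $4(M+1)^2\alpha$ of every element of $\CC$.
\end{enumerate}
\end{lemma}
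\begin{proof}
For~\ref{it:basis}, choose from the set a basis of its span with the largest absolute determinant, and apply Cramer's rule.

For~\ref{it:width}, let $d_n$ be the supremum of $|\det[u_i(\nu_j)]_{i,j\in[n]}|$ over $\nu_j\in\CC$ and linear functionals $u_i$ dominated by the seminorm, with $d_0:=1$. Given $2M+2$ elements of $\CC$, some value of $Z$ is within $\alpha$ of at least $M+1$ of them, by averaging. The $M+1$ approximants in $Z$ are linearly dependent. So some combination of these elements, whose largest coefficient has absolute value $1$, has seminorm at most $(M+1)\alpha$. Replace the corresponding column of the determinant by this combination and expand along it. This gives
\begin{align*}
d_{2M+2}\le2(M+1)^2\alpha\,d_{2M+1}.
\end{align*}
Let $n\le2M+1$ be the largest index with $d_n>0$. Then $d_{n+1}\le2(M+1)^2\alpha\,d_n$. Choose $\nu_1,\dots,\nu_n$ and $u_1,\dots,u_n$ with absolute determinant at least $d_n/2$. Given $\nu\in\CC$, subtract a combination of the $\nu_j$ to obtain $\nu'$ with $u_i(\nu')=0$ for all $i$. For any dominated functional $u$, bordering the matrix with $\nu$ and $u$ multiplies its determinant by $u(\nu')$. Hence $|u(\nu')|\le2d_{n+1}/d_n$, and $\nu'$ has seminorm at most $4(M+1)^2\alpha$.
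\end{proof}

The bound in~\ref{it:width} depends neither on the ambient dimension nor on the size of $\CC$. This is why the constants of Proposition~\ref{pr:lattice} survive the limit from finite sets to $\Xi$.

\end{document}
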